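\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Incomplete Pairwise Comparison Matrices and the Limits of Linear Order Preservation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preferences given by a directed acyclic graph can be written as an incomplete pairwise comparison matrix. The two standard weighting methods may then put an alternative below another one to which it is preferred. We prove that behind these examples there is a conflict of axioms. Call a ranking method unanimous if a weak preference shared by the rankings of all members of a group survives the aggregation of their matrices by geometric mean. A continuous and unanimous ranking method that strictly preserves acyclic preferences exists for every connected comparison graph on $n$ alternatives if and only if $n\le 6$. For every $n\ge 8$ there is also a graph on which each weighting method that is correct on consistent matrices and differentiable at the all-ones matrix reverses some acyclic preference, provided that the intensity of preferences is small. Finally, we give an exact criterion for the graphs on which the Logarithmic Least Squares Method never reverses an acyclic preference, and list all such graphs that are $11$-connected.

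\medskip
\noindent\textbf{JEL classification number}: C44, D71

\noindent\textbf{AMS classification number}: 05C50, 90B50, 91B08, 91B14
\end{abstract}

\section{Introduction}\label{Sec1}

The input of the Analytic Hierarchy Process \cite{Saaty} is a collection of estimated ratios between alternatives. Frequently only some of the pairs are compared \cite{Harker}. They form the \emph{comparison graph} $G=(V,E)$. Throughout the paper, $G$ is simple and connected, and has $n\ge 2$ vertices and $m$ edges.

\begin{definition}
\emph{Incomplete pairwise comparison matrix}: An \emph{incomplete pairwise comparison matrix} on $G$ is a matrix $\mathbf A=[a_{ij}]$ with unit diagonal such that $a_{ij}=1/a_{ji}>0$ for $ij\in E$, while all other elements are missing.
\end{definition}

\begin{notation}
We identify $\mathbf A$ with the vector $x$ given by $x_{ij}=-x_{ji}=\log a_{ij}$, $ij\in E$. These vectors form an $m$-dimensional space $X$ with the scalar product $\ip{f}{x}=\sum_{ij\in E}f_{ij}x_{ij}$, where each edge is counted once. The vector $\delta^{ij}=-\delta^{ji}\in X$ equals $1$ on $(i,j)$ and vanishes on the other edges. For $y\in\mathbb R^n$, let $(\nabla y)_{ij}=y_i-y_j$. The vectors $\nabla y$ are the \emph{consistent} matrices. The set of neighbours of $i$ is $N(i)$, and $N[i]=N(i)\cup\{i\}$.
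\end{notation}

\begin{definition}
\emph{Weighting and ranking methods}: A \emph{weighting method} on $G$ assigns positive weights $w_i(x)$ to each $x\in X$. We write $y_i=\log w_i$ and normalize by $\sum_i y_i=0$. The method is \emph{linear} if $x\mapsto y(x)$ is linear. A \emph{ranking method} on $G$ assigns a complete and transitive relation $\succeq_x$ on $V$ to each $x\in X$. Every weighting method induces a ranking method.
\end{definition}

\begin{definition}
\emph{Logarithmic Least Squares Method} ($LLSM$): $LLSM$ chooses $y$ so that $\|x-\nabla y\|^2$ is minimal.
\end{definition}

\begin{definition}
\emph{Eigenvector Method} ($EM$): $EM$ takes the reciprocal completion of $\mathbf A$ with the smallest Perron eigenvalue $\lambda_{\max}$, and returns its Perron eigenvector.
\end{definition}

Both methods are well defined on connected graphs \cite{BFR}. Csat\'o and R\'onyai \cite{CR} discovered that both may contradict preferences that contain no cycle at all. Their smallest example for $LLSM$ has seven alternatives. They asked when $LLSM$ is free of this fault, and which methods do better.

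Later work has produced methods that avoid the fault. Ordinal constraints can be imposed on the weights \cite{FOB}, and the lexicographically optimal completion \cite{AC} preserves acyclic preferences without such constraints \cite{Cs24}; see \cite{CB} for a recent survey. As far as we know, it has not been determined what a method must give up in return. The impossibility theorem of \cite{Cs19} concerns different axioms, self-consistency and independence of irrelevant matches.

Our main result, Theorem~\ref{TMain}, says that from seven alternatives on, a continuous method has to give up either the strict preservation of acyclic preferences or unanimity in group decisions. Up to six alternatives, $LLSM$ has all three properties. Hence $LLSM$ breaks down exactly at the size where every method must.

The axioms are presented in Section~\ref{Sec2}. Section~\ref{Sec3} determines the comparison graphs on which $LLSM$ preserves all acyclic preferences. Section~\ref{Sec4} contains the main theorem, together with a version for $n\ge16$ that drops continuity and uses a stronger form of unanimity. Section~\ref{Sec5} shows that, for $n\ge 8$ and small intensities, all correct and smooth weighting methods fail, and finds the order of magnitude of the unavoidable violation. Section~\ref{Sec6} lists the cases left open.

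\section{Linear order preservation and other axioms}\label{Sec2}

An orientation of $G$ is described by the vector $s\in X$ with $s_{ij}=1$ if $i$ is preferred to $j$. It is acyclic if and only if it is induced by a linear order of $V$, where earlier alternatives are preferred to later ones. Given an intensity $b>1$, the associated \emph{ordinal} pairwise comparison matrix has the elements $b$ and $1/b$, that is, $x=\beta s$ with $\beta=\log b$.

\begin{notation}
For $ij\in E$, the set of acyclic orientations with $s_{ij}=1$ is $S_{ij}$. Note that $S_{ji}=-S_{ij}$.
\end{notation}

\begin{definition}
\emph{Linear order preservation} ($LOP$) \cite{CR}: A ranking method satisfies $LOP$ at $b$ if $i\succeq_{\beta s}j$ for all $ij\in E$ and $s\in S_{ij}$. It satisfies \emph{strict} $LOP$ at $b$ if $i\succ_{\beta s}j$ in all these cases.
\end{definition}

Strict $LOP$ is the absence of ordinal violations in the sense of \cite{Cs24}.

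Suppose that the members of a group answer the same questions. Their matrices are usually aggregated by the element-wise geometric mean \cite{AS}, which is the arithmetic mean in $X$.

\begin{definition}
\emph{Unanimity} and \emph{aggregation invariance}: Let $\bar x$ denote the mean of arbitrary vectors $x^1,\dots,x^k\in X$. A ranking method is \emph{unanimous} if $i\succeq_{x^\ell}j$ for all $\ell$ implies $i\succeq_{\bar x}j$. It is \emph{aggregation invariant} if, in addition, the conclusion is strict whenever at least one of the $k$ premises is strict.
\end{definition}

Aggregation invariance was introduced in \cite{Cs17}. It is the central axiom in a characterization of the $LLSM$ ranking for complete matrices \cite{Cs18}.

\begin{definition}
\emph{Continuity}: A ranking method is \emph{continuous} if $\{x\in X:i\succeq_x j\}$ is closed for all $i,j\in V$.
\end{definition}

This holds for the ranking induced by any continuous weighting method. Linear methods, such as $LLSM$, are continuous and aggregation invariant, and their ranking for $\beta s$ does not depend on $b$. The last two properties are variants of axioms of Fichtner \cite{Fichtner}.

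\begin{definition}
\emph{Correctness} and \emph{smoothness}: A weighting method is \emph{correct} if $y(\nabla\varphi)$ equals $\varphi$ up to an additive constant for all $\varphi\in\mathbb R^n$. It is \emph{smooth} if $y$ is differentiable at the single point $x=0$, where all known comparisons are equal to one.
\end{definition}

We never require that a method treats the alternatives symmetrically, or that its behaviour on different graphs is related.

\section{Linear order preservation and the Logarithmic Least Squares Method}\label{Sec3}

For $LLSM$, the worst orientation can be written down explicitly. We use the familiar electrical interpretation of least squares. The sum of absolute currents, which appears in the proof, also governs electrical routing \cite{KM}.

\begin{notation}
Fix $ij\in E$, and let $G'=G-i-j$. Let $h\in[0,1]^n$ be the unique vector such that $h_i=1$, $h_j=0$, and every other $h_k$ is the average of $h$ over $N(k)$. Put
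\[
c_{ij}=\sum_{k\in N(i)}(1-h_k)\ge 1,\qquad T_{ij}=\sum_{k\ell\in E(G')}|h_k-h_\ell| .
\]
For a vertex $k$ of $G'$, let $\sigma_k$ be the sum of $h_k-h_\ell$ over the neighbours $\ell$ of $k$ in $G'$.
\end{notation}

The definition of $h$ gives
\begin{equation}\label{eqSigma}
\sigma_k=[k\in N(i)]\,(1-h_k)-[k\in N(j)]\,h_k ,
\end{equation}
where a bracket is $1$ if its condition holds and $0$ otherwise.

\begin{theorem}\label{TCrit}
For $LLSM$ and every $ij\in E$,
\[
\min_{s\in S_{ij}}\bigl(y_i(s)-y_j(s)\bigr)=\frac{1-T_{ij}}{c_{ij}} .
\]
The minimum is attained if $i$ is first, $j$ is second, and the other alternatives follow in increasing order of $h$. Hence $LLSM$ satisfies $LOP$ on $G$ if and only if $T_{ij}\le1$ for all edges, and strict $LOP$ if and only if $T_{ij}<1$ for all edges.
\end{theorem}

\begin{proof}
Write $c=c_{ij}$ and $T=T_{ij}$. The outflow $\sum_{\ell\in N(k)}(h_k-h_\ell)$ is $c$ at $k=i$, $-c$ at $k=j$, and zero elsewhere. Since $x-\nabla y(x)$ is orthogonal to $\nabla h$,
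\begin{equation}\label{eqFlow}
\ip{\nabla h}{x}=\ip{\nabla h}{\nabla y(x)}=c\,\bigl(y_i(x)-y_j(x)\bigr).
\end{equation}
The values $|h_k-h_\ell|$ add up to $c$ on the edges at $i$, and to $c$ on the edges at $j$. The edge $ij$ belongs to both sets, so their total over $E$ is $2c-1+T$.

Let $s\in S_{ij}$. Take a linear order inducing $s$, and let $W$ be its initial segment ending with $i$. Then $j\notin W$, and all edges of the cut defined by $W$ are directed out of $W$. They contribute the net outflow of $W$, which is $c$, to $\ip{\nabla h}{s}$. In particular, their absolute values add up to at least $c$, so the remaining edges contribute at least $-(c-1+T)$. Thus $\ip{\nabla h}{s}\ge 1-T$.

For the order in the statement, the edges at $i$ contribute $c$, the other edges at $j$ contribute $-(c-1)$, and the edges of $G'$ contribute $-T$. The sum is $1-T$.
\end{proof}

So all orientations of $G$ can be tested by solving $m$ systems of linear equations. The extremal order also explains the common shape of the counterexamples noticed in \cite{CR}.

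\begin{example}
The example with seven alternatives in \cite{CR} has the edges $12$, $16$, $17$, $23$, $24$, $34$, $35$, $45$, $46$, $56$, $57$. For $i=1$ and $j=2$ we get $(h_3,\dots,h_7)=(17,21,30,37,45)/60$, $T_{12}=64/60$ and $c_{12}=98/60$. The worst order is therefore $1,2,\dots,7$, and it gives $y_1-y_2=-2\log b/49$, the value found there.
\end{example}

The weak form of the next statement was checked by computer in \cite{CR}. We need the strict form.

\begin{corollary}\label{CSix}
If $n\le 6$, then $LLSM$ satisfies strict $LOP$.
\end{corollary}

\begin{proof}
Attaching pendant vertices to $i$ does not change $T=T_{ij}$, so let $n=6$. Name the vertices of $G'$ so that $h_1\ge h_2\ge h_3\ge h_4$. By \eqref{eqSigma}, $-h_k\le\sigma_k\le 1-h_k$. Each edge of $G'$ contains $1$ or $4$, or is the edge $23$. Hence
\[
T\le\sigma_1-\sigma_4+(h_2-h_3)\le 1-(h_1-h_2)-(h_3-h_4).
\]
Assume that $T\ge1$. Then $h_1=h_2$ and $h_3=h_4$, so $2T=\sigma_1+\sigma_2-\sigma_3-\sigma_4\le 2-2(h_2-h_3)$. It follows that $h$ is constant on $G'$ and $T=0$, a contradiction.
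\end{proof}

One might hope that a well connected comparison graph protects against violations. In fact, such a graph has to be almost complete.

\begin{theorem}\label{TClass}
Let $G$ be $11$-connected. $LLSM$ satisfies $LOP$ on $G$ if and only if the missing comparisons form
\begin{itemize}
\item a (possibly empty) matching, or
\item a single path with two or three edges, or
\item a single cycle with three, four or five edges.
\end{itemize}
\end{theorem}

\begin{proof}
Let $H$ be the complement of $G$, so $N_H(i)=V\setminus N[i]$. Consider the following condition on symmetric differences:
\begin{equation}\label{eqTwin}
|N[i]\,\triangle\,N[j]|=|N_H(i)\,\triangle\,N_H(j)|\le 2\qquad\text{for all } ij\in E .
\end{equation}

\emph{Step 1: $LOP$ implies \eqref{eqTwin}.}
Fix $ij\in E$, so $T=T_{ij}\le 1$. Let the minimum and maximum of $h$ on $G'$ be $\mu$ and $\mu+\omega$. The graph $G'$ is $9$-connected, so every level between them is crossed by at least nine of its edges. Hence $9\omega\le T$ and $\omega\le1/9$.

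For any set $W$ of vertices of $G'$ we have $|\sum_{k\in W}\sigma_k|\le T\le1$. Take ten neighbours of $j$ in $G'$. Each of them satisfies $-\sigma_k\ge 2h_k-1\ge 2\mu-1$ by \eqref{eqSigma}. Therefore $\mu\le 11/20$.

Let $D_{ij}=N(i)\setminus N[j]$. Exchanging $i$ and $j$ replaces $h$ by $1-h$ and preserves $T$, so we may assume $|D_{ij}|\ge|D_{ji}|$. If $|D_{ij}|\ge3$, three of its elements give
\[
T\ge 3(1-\mu-\omega)\ge 61/60 .
\]
If $|D_{ij}|=2$ and $D_{ji}\ne\emptyset$, take both elements of $D_{ij}$ and one of $D_{ji}$, and add up $|h_k-h_\ell|$ over the edges of $G'$ at each of them. The sum is at least $2(1-\mu-\omega)+\mu$. The edges counted twice have total at most $2\omega$. Thus
\[
T\ge 2-\mu-4\omega\ge 181/180 .
\]
Both cases are impossible, so $|D_{ij}|+|D_{ji}|\le2$, which is \eqref{eqTwin}.

\emph{Step 2: \eqref{eqTwin} implies that $H$ is on the list.}
Two vertices at distance three would have disjoint closed neighbourhoods with a symmetric difference of size at most six. This is impossible, so the diameter of $G$ is at most two.

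Let a vertex $v$ have $d\ge11$ neighbours and $r$ non-neighbours. Each neighbour of $v$ is adjacent to at most two of the non-neighbours. If $z$ is a non-neighbour, then $N[v]\,\triangle\,N[z]$ has at most four elements, including $v$ and $z$. So $z$ is adjacent to at least $d-2$ neighbours of $v$. Hence $r(d-2)\le 2d$ and $r\le2$.

Suppose that $H$ is not a matching, and let $v$ be any vertex of degree two in $H$. By \eqref{eqTwin}, for each $z\in N(v)$ the set $N_H(z)$ is empty or meets $N_H(v)$. So all non-isolated vertices of $H$ are within distance two of $v$ in $H$. Consequently, $H$ has one nontrivial component, which is a path with at most three edges or a cycle with at most five edges.

\emph{Step 3: the listed graphs satisfy $LOP$.}
By inspection, each listed $H$ has maximum degree at most two and satisfies \eqref{eqTwin}. Fix $ij\in E$, and let $u$ be $h$ minus its average. Then $u_i\ge0\ge u_j$ and $u_i-u_j=1$. Put $\eta=|u_i+u_j|\le1$. Below, $k$ runs over the vertices of $G'$, so $\eta\le\sum_k|u_k|$.

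Since the coordinates of $u$ add up to zero, the equation defining $h_k$ becomes
\[
(n-|N_H(k)|)\,u_k=-\sum_{\ell\in N_H(k)}u_\ell .
\]
Let $\rho_k$ be the part of the last sum that comes from $\ell\in\{i,j\}$, and let $e_k=|N_H(k)\setminus\{i,j\}|$. Taking absolute values and summing over $k$ gives $\sum_k(n-2-e_k)|u_k|\le\sum_k|\rho_k|$. The degree of $k$ in $G'$ is $n-3-e_k$, so
\[
T_{ij}\le\sum_k(n-3-e_k)|u_k|\le\sum_k|\rho_k|-\eta .
\]
Let $p=|N_H(i)\setminus N_H(j)|$, $q=|N_H(j)\setminus N_H(i)|$ and $r=|N_H(i)\cap N_H(j)|$, where $p\ge q$ may be assumed. We have $|u_i|\le(1+\eta)/2$, $p+q\le2$ and $p+r\le2$. Therefore
\[
\sum_k|\rho_k|=q+(p-q)|u_i|+r\eta\le\frac{p+q}{2}(1-\eta)+(p+r)\eta\le1+\eta ,
\]
and $T_{ij}\le1$.
\end{proof}

\begin{remark}\label{RSix}
The number $11$ cannot be replaced by $6$. Delete the edges of a $K_4$ from $K_{10}$. The resulting graph is $6$-connected and is not on the list. If $i$ belongs to the four special vertices, then $h$ is $1/3$ on the other three and $2/5$ on the rest of $G'$, so $T_{ij}=1$. Edges avoiding the special vertices have $T_{ij}=0$.
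\end{remark}

\section{Linear order preservation and group decisions}\label{Sec4}

First we reduce the problem to linear methods. The use of separating hyperplanes follows Young \cite{Young} and Gilboa and Schmeidler \cite{GS}. The rescaling step is a signed form of the unique representability of graphic matroids \cite{BL}, and is proved here directly.

\begin{proposition}\label{PLin}
If a continuous and unanimous ranking method on $G$ satisfies strict $LOP$ at some $b>1$, then a linear weighting method on $G$ satisfies strict $LOP$.
\end{proposition}

\begin{proof}
For $ij\in E$, the set $U_{ij}=\{x:i\succeq_x j\}$ is closed and contains the midpoint of any two of its points, so it is convex. The sets $U_{ij}$ and $U_{ji}$ cover $X$. By strict $LOP$, neither is empty or equal to $X$.

A closed half-space containing $U_{ij}$ and one containing $U_{ji}$ cover $X$, so they have opposite normals. A proper closed convex set is the intersection of the closed half-spaces containing it. Hence
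\[
U_{ij}=\{x:\ip{f^{ij}}{x}\ge\gamma^-\},\qquad U_{ji}=\{x:\ip{f^{ij}}{x}\le\gamma^+\}
\]
for some $f^{ij}\ne0$ and $\gamma^-\le\gamma^+$. Put $f^{ji}=-f^{ij}$. For $s\in S_{ij}$, strict $LOP$ applied to $s$ and $-s$ gives $\beta\ip{f^{ij}}{s}>\gamma^+\ge\gamma^->-\beta\ip{f^{ij}}{s}$. Thus
\begin{equation}\label{eqPos}
\ip{f^{ij}}{s}>0\qquad\text{for all } s\in S_{ij}.
\end{equation}
These vectors have two further properties.

(a) \emph{The vectors on the edges of a forest are linearly independent.} Given a linear relation, direct the edges of the forest so that all coefficients are nonnegative. This orientation extends to an acyclic orientation $s$ of $G$. By \eqref{eqPos}, the scalar product with $s$ shows that all coefficients are zero.

(b) \emph{The vectors along a directed cycle satisfy a linear relation with positive coefficients.} If some $x$ had a positive scalar product with all of them, then $\succ_{\tau x}$ would contain a cycle for large $\tau$. So Gordan's theorem gives a nontrivial relation with nonnegative coefficients. By (a), none of the coefficients vanishes.

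We claim that, after multiplying each $f^{ij}$ by a positive number, there are vectors $p_v\in X$ $(v\in V)$ with $f^{ij}=p_i-p_j$ on every edge. It suffices to show this for a block of $G$, because the solutions for different blocks can be translated to agree at the cut vertices.

Build the block from a single edge by adding ears. Suppose that the claim holds on the current subgraph $F$, which is an edge or is $2$-connected. Let the next ear $Q$ lead from $u$ to $v\ne u$. Let $L_F$ and $L_Q$ be the spans of the vectors on $F$ and on $Q$. By (a), the points $p_k$ $(k\in V(F))$ are affinely independent. A spanning tree of $F$ together with all but one of the edges of $Q$ is a forest, so (a) also gives $\dim(L_F\cap L_Q)\le1$.

Let $P$ be a path from $u$ to $v$ in $F$. By (b), some vector $z_P\in L_F\cap L_Q$ is a positive combination both of the vectors along $Q$ and of the vectors along $P$. The latter means that
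\[
z_P=\sum_{k\in V(P)}\zeta_kp_k,\qquad\sum_k\zeta_k=0,\qquad\zeta_u>0 .
\]
In particular, $z_P\ne0$. If $F$ is a single edge, then $z_P=\zeta_u(p_u-p_v)$. Otherwise choose two internally disjoint paths $P$ and $P'$. The vectors $z_P$ and $z_{P'}$ are proportional, so affine independence forces $\zeta_k=0$ for $k\ne u,v$, and again $z_P=\zeta_u(p_u-p_v)$. The vectors along $Q$ can therefore be rescaled by positive factors to have sum $p_u-p_v$. This defines $p$ on the inner vertices of $Q$, and proves the claim.

After a translation, $\sum_vp_v=0$. By \eqref{eqPos}, the linear method $y_v(x)=\ip{p_v}{x}$ satisfies strict $LOP$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{TMain}
Fix any $b>1$. If $G$ contains $K_{3,4}$ as an induced subgraph, then no continuous and unanimous ranking method on $G$ satisfies strict $LOP$ at $b$.

Consequently, such a method exists for every connected graph on $n$ alternatives if and only if $n\le6$.
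\end{theorem}

The proof rests on the following groups of twelve decision makers.

\begin{example}\label{EGroup}
Let the two sides of $K_{3,4}$ be $I$ and $J$, where $|I|=3$ and $|J|=4$. For $i\in I$ and $j\in J$, put $I'=I\setminus\{i\}$ and $J'=J\setminus\{j\}$. Consider the group below, where $k\in I'$ and $\ell\in J'$ are arbitrary.
\[
\begin{array}{cc|rrrr}
\text{members}&\text{linear order}&s_{ij}&s_{i\ell}&s_{kj}&s_{k\ell}\\ \hline
4& i,\ j,\ I',\ J'&1&1&-1&1\\
5& J',\ i,\ j,\ I'&1&-1&-1&-1\\
3& I',\ J',\ i,\ j&1&-1&1&1\\ \hline
&\text{mean}&1&-1/3&-1/2&1/6
\end{array}
\]
Each member has an orientation in $S_{ij}$. Their mean $z^{ij}$ is given by
\[
z^{ij}_{k\ell}=\tfrac16\bigl(3[k=i]-1\bigr)\bigl(4[\ell=j]-1\bigr)\qquad(k\in I,\ \ell\in J).
\]
Hence $\sum_{i\in I}z^{ij}=0$ for each $j$, and $\sum_{j\in J}z^{ij}=0$ for each $i$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{TMain}]
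Suppose that such a method exists on $G$. Place the alternatives outside the induced $K_{3,4}$ after its seven vertices in a fixed order, and fix all comparisons involving them at $b$ or $1/b$ accordingly. The ranking of the seven vertices, as a function of the remaining twelve comparisons, is a method on $K_{3,4}$ with the same three properties.

By Proposition~\ref{PLin}, some linear method $y$ on $K_{3,4}$ satisfies strict $LOP$. Then $y_i(z^{ij})>y_j(z^{ij})$ for all the vectors of Example~\ref{EGroup}. However,
\[
\sum_{i\in I}\sum_{j\in J}\bigl(y_i(z^{ij})-y_j(z^{ij})\bigr)
=\sum_{i\in I}y_i\Bigl(\sum_{j\in J}z^{ij}\Bigr)-\sum_{j\in J}y_j\Bigl(\sum_{i\in I}z^{ij}\Bigr)=0,
\]
a contradiction.

For $n\ge7$, this applies to $K_{3,n-3}$. For $n\le6$, $LLSM$ has the three properties by Corollary~\ref{CSix}.
\end{proof}

\begin{remark}
The conflict is typical, since the proportion of graphs on $n$ vertices that contain an induced $K_{3,4}$ tends to one.
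\end{remark}

\begin{remark}
Unanimity cannot be omitted. Let the strength of a path be the minimum of $\max\{x_{k\ell},0\}$ along it. Let $y_i$ be, up to normalization, the sum over $v\ne i$ of the greatest strength of a path from $i$ to $v$. This method is continuous. For $x=\beta s$, the sum is $\beta$ times the number of alternatives reachable from $i$, so strict $LOP$ holds.
\end{remark}

The method that always gives equal weights satisfies $LOP$ trivially \cite{CR}. On suitable larger graphs it is the only aggregation invariant method that does so for all $b$. Here neither continuity nor strictness is assumed.

\begin{theorem}\label{TFlat}
Let $G$ be triangle-free and $8$-edge-connected, for instance $G=K_{8,n-8}$ with $n\ge16$. If an aggregation invariant ranking method on $G$ satisfies $LOP$ at $b$, then it ties all alternatives for every ordinal matrix with intensity $b$. If it satisfies $LOP$ at every $b>1$, then it ties all alternatives for every matrix on $G$.
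\end{theorem}

\begin{proof}
Let $X_0$ be the dense set of vectors in $X$ whose coordinates are rational multiples of $\beta$. Call two alternatives equivalent if they are tied throughout $X_0$. Assume that there are $q\ge2$ equivalence classes, and let $E'$ be the set of edges between different classes. At least eight edges leave each class, so
\begin{equation}\label{eqCross}
|E'|\ge4q .
\end{equation}

\emph{Step 1: separation.}
Let $ij\in E'$ and $U_{ij}=\{x\in X_0:i\succeq_xj\}$. The two alternatives are not always tied, say $i\succ_xj$ for some $x\in X_0$. Then $U_{ji}\ne X_0$. Every $x'\in X_0$ is the mean of $x$ and $2x'-x$. So $U_{ij}=X_0$ would imply $i\succ j$ throughout $X_0$, contrary to $LOP$. Thus both sets are proper.

A point of $X_0$ in the convex hull of $U_{ij}$ is a rational convex combination of points of $U_{ij}$, hence belongs to $U_{ij}$. The convex hull is therefore not $X$, and lies in a closed half-space. The same holds for $U_{ji}$. These half-spaces cover $X_0$, and so $X$. Their inner normals can thus be chosen as $f^{ij}=-f^{ji}\ne0$.

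Let $s\in S_{ij}$, and let $\tau$ be a positive integer. If $j\succ i$ at $\tau\beta s$, then, since $j\succeq i$ at $-\beta s$, aggregation invariance gives $j\succ i$ at $\beta s$, contrary to $LOP$. So $\tau\beta s\in U_{ij}$ for all $\tau$, and
\begin{equation}\label{eqNonneg}
\ip{f^{ij}}{s}\ge0\qquad\text{for all } s\in S_{ij}.
\end{equation}

\emph{Step 2: the span $L$ of the vectors $f^{ij}$, $ij\in E'$, has dimension at most $q-1$.}
If $x\in X_0$ and $\ip{f^{ij}}{x}>0$, then $i\succ_{\tau x}j$ for all large integers $\tau$. Contract each class to a point, and take a cycle of the resulting multigraph, possibly of length two. If the vectors along it were independent, some $x\in X_0$ would have a positive scalar product with all of them. This would contradict the transitivity of $\succeq_{\tau x}$. So a basis of $L$ chosen from these vectors corresponds to a forest on $q$ vertices.

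\emph{Step 3: $f=f^{ij}$ satisfies $\|f\|^2\le4f_{ij}^2$.}
Contract the edge $ij$ of $G$. The graph $G/ij$ has no parallel edges because $G$ has no triangle. Order its vertices uniformly at random, and replace the contracted vertex by $i$ immediately followed by $j$. This gives a random $s\in S_{ij}$. Put $Z=\ip{f}{s}-f_{ij}$. Reversing the order on $G/ij$ changes the sign of $Z$, so \eqref{eqNonneg} yields $|Z|\le f_{ij}$.

In $G/ij$, the signs of disjoint edges are uncorrelated, while $\mathbb E(s_{vk}s_{v\ell})=1/3$ for $k\ne\ell$. With $v$ and its neighbours $k$ taken in $G/ij$, we obtain
\[
f_{ij}^2\ge\mathbb E Z^2=\frac13\bigl(\|f\|^2-f_{ij}^2\bigr)+\frac13\sum_v\Bigl(\sum_kf_{vk}\Bigr)^2\ge\frac13\bigl(\|f\|^2-f_{ij}^2\bigr).
\]

\emph{Step 4: counting.}
We use a standard trace bound for the rank (compare \cite{Alon}). The vectors $\delta^{ij}$, one for each edge, form an orthonormal basis of $X$. So the squared lengths of their projections to $L$ add up to $\dim L$. By Step~3, each edge of $E'$ contributes at least $1/4$. Hence $|E'|\le4(q-1)$, contrary to \eqref{eqCross}.

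So all alternatives are tied on $X_0$. Finally, every $x\in X$ is the mean of $m$ vectors with at most one nonzero coordinate. Each of these lies in $X_0$ for some $b$, which proves the last statement.
\end{proof}

\section{Linear order preservation and smooth weighting methods}\label{Sec5}

$EM$ is not aggregation invariant \cite{Cs17}, so its failure calls for another explanation.

\begin{proposition}\label{PEM}
$EM$ is correct and smooth, and its derivative at $x=0$ is $LLSM$.
\end{proposition}

\begin{proof}
For a complete matrix with Perron vector $w$ and $y=\log w$, the eigenvalue equations give
\[
\lambda_{\max}-n=\frac2n\sum_{i<j}\bigl(\cosh(x_{ij}-y_i+y_j)-1\bigr).
\]
Thus a consistent completion is optimal if there is one, which is correctness.

Both $\lambda_{\max}$ and $y$ are analytic functions of the complete matrix, and $y_i=\frac1n\sum_jx_{ij}+O(\|x\|^2)$. So the quadratic part of $\lambda_{\max}$ at $0$ is $1/n$ times the squared distance from the consistent matrices. As $G$ is connected, this form is positive definite on the missing coordinates. By the implicit function theorem, near $0$ there is a stationary completion that depends differentiably on the known elements. It is the optimal completion, because $\lambda_{\max}$ is convex in the logarithms of the elements and the optimum is unique \cite{BFR}. Its linear part minimizes the quadratic form, so it is the completion given by the $LLSM$ weights.
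\end{proof}

In particular, every orientation for which $LLSM$ violates $LOP$ is a counterexample for $EM$ as well, if $b$ is close to $1$.

\begin{notation}
For a correct and smooth method, $Y$ is the derivative of $y$ at $0$, and $Y_{ij}=Y_i-Y_j$.
\end{notation}

Then $Y(\nabla\varphi)$ is $\varphi$ minus its average, and $y(\beta s)=\beta Y(s)+o(\beta)$ as $\beta\to0$.

\begin{proposition}\label{PRound}
Consider a correct and smooth method and an edge $ij$. Let $\varphi$ be a real function on $V\setminus\{i,j\}$ such that $|\varphi_k-\varphi_\ell|\le1$ on each edge of $G-i-j$. Then some $s\in S_{ij}$ satisfies
\[
Y_{ij}(s)\le Y_{ij}\Bigl(\delta^{ij}+\sum_{k\in N(i)\setminus\{j\}}\varphi_k\delta^{ik}+\sum_{k\in N(j)\setminus\{i\}}\varphi_k\delta^{jk}\Bigr).
\]
\end{proposition}

\begin{proof}
Let $\xi$ be uniform on $[0,1)$. Put $i$ first and $j$ second. List the others in decreasing order of $\lfloor\varphi_k+\xi\rfloor$, with ties broken uniformly at random. On an edge $k\ell$ of $G-i-j$ the rounded values differ by at most one, so the resulting orientation has $\mathbb E s_{k\ell}=\varphi_k-\varphi_\ell$. Extend $\varphi$ by $\varphi_i=\varphi_j=1$. The vector on the right-hand side is $\mathbb Es-\nabla\varphi$, and $Y_{ij}(\nabla\varphi)=0$. So the right-hand side is the expected value of $Y_{ij}(s)$.
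\end{proof}

\begin{theorem}\label{TSmooth}
Suppose that each edge of $G$ lies in at most $t$ triangles and
\[
2m>(t+4)(n-1).
\]
Then for every correct and smooth weighting method on $G$ there is an acyclic orientation for which $LOP$ is violated at all $b>1$ sufficiently close to $1$. In particular, this holds for $K_{4,n-4}$ if $n\ge8$.
\end{theorem}

\begin{proof}
It is enough to find $ij\in E$ and $s\in S_{ij}$ with $Y_{ij}(s)<0$. Assume that there are none. Let $t_{ij}\le t$ be the number of triangles on $ij$, let $D_{ij}=N(i)\setminus N[j]$, and put
\[
r^{ij}=(t+2-t_{ij})\,\delta^{ij}-\sum_{k\in D_{ij}}\delta^{ik}+\sum_{k\in D_{ji}}\delta^{jk}=-r^{ji}.
\]
Apply Proposition~\ref{PRound} with $\varphi=-1/2$ on $D_{ij}$, $\varphi=1/2$ on $D_{ji}$ and $\varphi=0$ elsewhere. Apply it again with $\varphi\equiv0$. Adding the two inequalities with weights $2$ and $t-t_{ij}$ gives $Y_{ij}(r^{ij})\ge0$.

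Let $d_i$ be the degree of $i$, and consider $\sum_{j\in N(i)}r^{ij}$. On a pair $(i,k)$ with $k\in N(i)$ its value is
\[
(t+2-t_{ik})-(d_i-1-t_{ik})=t+3-d_i .
\]
It is $1$ on each edge leading from $N(i)$ to $V\setminus N[i]$, and vanishes on the remaining edges. So it equals $\nabla\chi^i$, where $\chi^i$ is $t+4-d_i$ at $i$, $1$ on $N(i)$, and $0$ elsewhere. The average of $\chi^i$ is $(t+4)/n$. Consequently,
\[
0\le\sum_{ij\in E}Y_{ij}(r^{ij})=\sum_{i\in V}Y_i(\nabla\chi^i)=\sum_{i\in V}\Bigl(t+4-d_i-\frac{t+4}{n}\Bigr)=(t+4)(n-1)-2m,
\]
a contradiction. For $K_{4,n-4}$ we have $t=0$ and $m=4(n-4)$.
\end{proof}

\begin{remark}
Almost all graphs satisfy the hypothesis, since they have $2m\sim n^2/2$ and admit $t\sim n/4$. The inequality cannot be made weak: $K_{3,4}$ has $2m=4(n-1)$ and $T_{ij}=1$ on each edge, so $LLSM$ satisfies $LOP$ there. Some restriction on $b$ is also needed, because for one prescribed $b$ a method can be adjusted near the finitely many offending matrices.
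\end{remark}

\begin{corollary}
The lexicographically optimal completion, followed by $EM$ or $LLSM$, is not smooth on $K_{4,n-4}$ if $n\ge8$, and is not aggregation invariant on $K_{8,n-8}$ if $n\ge16$.
\end{corollary}

\begin{proof}
These methods are correct, as a consistent completion is lexicographically optimal. They satisfy strict $LOP$ at every $b$ by \cite[Theorem~1]{Cs24}. Apply Theorems~\ref{TSmooth} and~\ref{TFlat}.
\end{proof}

Since a violation cannot be avoided, it is natural to ask how small it can be kept.

\begin{definition}
\emph{Violation exponent}: The \emph{violation exponent} $\nu$ of a correct and smooth method on $G$ is the maximum of $-Y_{ij}(s)$ over $ij\in E$ and $s\in S_{ij}$.
\end{definition}

The largest ratio $w_j/w_i$ with $i$ preferred to $j$ is $b^{\nu+o(1)}$ as $b\to1$. For a linear method it is $b^\nu$ for every $b$.

\begin{theorem}\label{TSize}
Let $n$ be sufficiently large.
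\begin{enumerate}
\item[(i)] On some connected graph with $n$ vertices, every correct and smooth method has $\nu\ge\frac12\lfloor\log_3n\rfloor-2$.
\item[(ii)] On every connected graph with $n$ vertices, some correct linear method has $\nu=O(\log n)$.
\item[(iii)] The maximum of $\nu$ for $LLSM$ over these graphs is $\Theta(n^{2/3})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $g=\lfloor\log_3n\rfloor\ge4$. By Erd\H os and Sachs \cite{ES}, there is a connected $4$-regular graph $G_0$ with $n_0\le3^g$ vertices and no cycle shorter than $g$. Obtain $G$ by adding $n-n_0$ pendant vertices. Let $\mathbf 1_i$ be the indicator vector of $i$. Then
\[
\sum_{ij\in E}Y_{ij}(\delta^{ij})=\sum_{i\in V}Y_i(\nabla\mathbf 1_i)=n-1 .
\]
By correctness, each pendant edge contributes $1$. So one of the $2n_0$ edges of $G_0$ has $Y_{ij}(\delta^{ij})\le1/2$.

Let $-\varphi_k$ be the minimum of $g-3$ and the distance of $k$ from $N(j)\setminus\{i\}$ in $G-i-j$. Then $\varphi=0$ on $N(j)\setminus\{i\}$ and $\varphi=-(g-3)$ on $N(i)\setminus\{j\}$. Proposition~\ref{PRound} gives $s\in S_{ij}$ with
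\[
Y_{ij}(s)\le Y_{ij}\bigl((g-2)\delta^{ij}-(g-3)\nabla\mathbf 1_i\bigr)\le\frac{g-2}{2}-(g-3)=2-\frac g2 .
\]

(ii) Let $d_G$ be the distance in $G$. By the theorem of Fakcharoenphol, Rao and Talwar \cite{FRT}, with auxiliary vertices removed as in \cite{Gupta}, there is a random edge-weighted tree $\mathcal T$ on $V$ such that $d_{\mathcal T}\ge d_G$ always holds and $\mathbb E\,d_{\mathcal T}(i,j)\le C\,d_G(i,j)\log n$ for all $i,j$, where $C$ is an absolute constant.

For each edge $uv$ of $\mathcal T$, fix a shortest path from $u$ to $v$ in $G$, and let $y^{\mathcal T}_u(x)-y^{\mathcal T}_v(x)$ be the sum of $x$ along it. This defines a correct linear method, and $|y^{\mathcal T}_i(s)-y^{\mathcal T}_j(s)|\le d_{\mathcal T}(i,j)$ for every orientation $s$. The method $\mathbb E\,y^{\mathcal T}$ is correct and linear, and has $\nu\le C\log n$.

(iii) Fix $ij\in E$. By \eqref{eqFlow}, $|Y_{ij}(s)|$ is at most the sum of $|h_u-h_v|/c_{ij}$ over all edges $uv$. List the vertices in decreasing order of $h$, with $i$ first and $j$ last, and split the list into consecutive groups of size $k$ (the last one may be smaller). The edges crossing a given boundary between two groups contribute exactly $1$, and there are at most $n/k$ boundaries. The edges inside a group contribute at most $k^2/4$ times the range of $h$ on it, and these ranges add up to at most $1$. Hence $\nu\le n/k+k^2/4$. Choose $k=\lceil n^{1/3}\rceil$.

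The lower bound comes from the layered graphs of \cite{CR}. With $\ell$ layers of size $k$, they have $k\ell+2$ vertices, and the computation given there yields
\[
\nu\ge\frac{k^2(\ell-1)-2k-\ell+1}{k^2+2k+\ell-1}.
\]
For $\ell=k^2+1$, this is asymptotic to $k^2/2$. Take the largest $k$ with $k^3+k+2\le n$ and add pendant vertices, which leave the other weight ratios unchanged.
\end{proof}

\section{Conclusion}\label{Sec6}

For complete matrices, $LLSM$ is continuous, unanimous, correct and smooth, and it strictly preserves linear orders. Missing comparisons make this combination impossible in general. From seven alternatives on, strict $LOP$ conflicts with continuity and unanimity. From eight on, $LOP$ at all intensities conflicts with correctness and smoothness. The known counterexamples for $LLSM$ and $EM$ therefore cannot be removed by a better method of the same kind, although the worst violation exponent can be reduced from order $n^{2/3}$ to order $\log n$.

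The following questions are not settled here:
\begin{enumerate}
\item Can strict $LOP$ and aggregation invariance be reconciled on all connected graphs by a discontinuous method for some $7\le n\le15$?
\item Does every connected graph on seven alternatives have a correct and smooth method satisfying $LOP$ at every $b$?
\item Which graphs admit a linear method with strict $LOP$? By the proof of Theorem~\ref{TMain}, this class is closed under taking connected induced subgraphs, and it excludes $K_{3,4}$.
\item What is the least connectivity for which Theorem~\ref{TClass} holds? By Remark~\ref{RSix}, it lies between $7$ and $11$.
\end{enumerate}

\end{document}
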